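# A Short Proof of the Effective Dimension Bound for Bandits under Censorship

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits in which each reward is observed with a probability that depends on the action. For multi-threshold censorship, Guinet, Amin and Jaillet bounded the regret of UCB by $\tilde{\mathcal O}(\sigma\sqrt{d\,d_{\mathit{eff}}T})$, where the effective dimension $d_{\mathit{eff}}$ is defined by an optimal control problem. We prove this bound from the standard confidence ellipsoid, the matrix determinant lemma and one conditional expectation. We also evaluate the control problem in a few lines: $d_{\mathit{eff}}$ is always $d$ divided by the smallest observation probability. The original two-case characterization therefore holds with its first case in every model. A minimax lower bound shows that this value cannot be improved. The formula of the second case turns out to describe a suboptimal path, and we derive it from a Löwner ellipsoid.

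## 1 Introduction

A bandit algorithm learns from the rewards of its own decisions, but in many applications some rewards never arrive. A message can be lost, or a user can ignore a recommendation. Guinet, Amin and Jaillet [GAJ] model this by revealing the reward of action $a$ with probability $p(a)$. Their main theorem expresses the resulting regret of the linear UCB algorithm through a single number, the *effective dimension*.

After the usual optimism argument, their proof has three stages. A matrix martingale inequality compares the observed design matrix with its expected version. A continuous relaxation turns the resulting sum into a control problem. That problem is then studied by following a path through the censorship regions, with separate transient and stationary regimes.

Two observations replace all three stages. First, the expected increment of the *observed* log-determinant can be computed exactly, so the two design matrices never need to be compared. Second, the most censored region contains a basis of $\mathbb R^d$, so bounding $p$ below by its minimum loses nothing at first order.

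### 1.1 Related Work

The closest work is [GAJ], from which we take the model, the algorithms and the statements to be proved; see also the thesis [G]. We know of no other proof of their theorem. The upper bound $d/p_{\min}$ for the control problem already appears in [GAJ, Sec. 4.3] as a crude estimate. Our point is that it is attained.

The conditioning step is inverse probability weighting, and its use in bandits is not new. Li et al. [LWZC] use such a step for cascading bandits. Liu et al. [L+] develop it as *triggering probability equivalence*, which reduces probabilistically triggered arms to the analysis without triggering. They also obtain a bound $\tilde{\mathcal O}(d\sqrt{T/p_{\min}})$, for a different, variance-adaptive algorithm that needs its own concentration inequality. The optimism and determinant arguments below are the standard ones of [APS].

For finitely many arms, related bounds appear in [LSKM] and [MMAK]. Vernade et al. [V+] study linear bandits in which a missing reward looks like a zero, and prove a lower bound for finitely many arms. Our lower bound adapts the hypercube argument of [LS, Ch. 24]. The paths of Sec. 4.4 are a continuous form of Wynn's algorithm for D-optimal design [W].

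### 1.2 Summary of Results

In Sec. 3, we introduce the method on Multi-Armed Bandits (MAB) and recover [GAJ, Thm. 3.1].

In Sec. 4, we treat Linear Contextual Bandits (LCB). Thm. 4.1 is the main theorem of [GAJ], with explicit constants and for every horizon. Thm. 4.3 evaluates their effective dimension. **The complete proof of both theorems is App. C.** The only bandit result it cites is the confidence ellipsoid for uncensored least squares.

The remaining results are not needed for that proof. They address the claim of [GAJ, App. D] that some models have a smaller, "bi-region" effective dimension. This claim is false, both for the control problem and for regret bounds that are uniform over models (Prop. 4.4 and Example 4.5). Prop. 4.6 identifies what the bi-region formula does compute.

## 2 Problem Setup and Background

**Bandit Model:** In round $t\le T$, the agent chooses $a_t$ from a set $\mathcal A_t$ fixed by an oblivious adversary. The feedback is $r(a_t)+\epsilon_t$, where the noises are i.i.d. and $\sigma$-sub-Gaussian. Maxima over $\mathcal A_t$ are assumed to be attained.

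- **MAB:** $\mathcal A_t\subset[d]$, $r(a)=\theta^\star_a$ and $\|\theta^\star\|_\infty\le S$.
- **LCB:** $\mathcal A_t\subset\mathbb B_d$, $r(a)=\langle a,\theta^\star\rangle$ and $\|\theta^\star\|_2\le S$.

**Information Structure:** Let $\mathcal F_t$ be generated by the first $t-1$ rounds and the action $a_t$. The feedback is revealed when $x_t=1$, where $x_t$ is Bernoulli with parameter $p(a_t)>0$ given $\mathcal F_t$. The noise $\epsilon_t$ is independent of $(\mathcal F_t,x_t)$. For every bounded $\mathcal F_t$-measurable $Z$, conditioning gives

$$\mathbb E[x_tZ]=\mathbb E[p(a_t)Z].\tag{1}$$

**Algorithms:** We analyze the UCB algorithms of [GAJ] with regularization $\lambda>0$, recalled in App. A. They discard censored rounds and do not know $p$.

**Performance Criterion:** Put $\Delta_t(a)=\max_{b\in\mathcal A_t}r(b)-r(a)$, and let $\Delta_{\max}$ bound these gaps. The regret of a policy $\pi$ is $R(T,\pi)=\sum_{t\le T}\Delta_t(a_t)$.

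### 2.1 Notations

We write $\mathbb B_d$ for the closed unit ball, $\mathbb I_d$ for the identity, $\|a\|_M^2=a^\top Ma$, and

$$\ell_T=\log\Big(1+\frac{T}{d\lambda}\Big).$$

The symbol $\tilde{\mathcal O}$ suppresses logarithmic factors and, as in [GAJ], terms of lower order in $T$.

## 3 Multi-Armed Bandits

### 3.1 Effective Dimension and Regret Bounds

In this section, $p_a=p(a)$ and $d_{\mathit{eff}}=\sum_{a\in[d]}1/p_a$.

**Theorem 3.1.** *For every $\lambda>0$, we have $\mathbb E[R(T,\pi_{\mathrm{UCB}})]\le\tilde{\mathcal O}(\sigma\sqrt{d_{\mathit{eff}}T})$.*

### 3.2 Cumulative Censored Potential

Let $N_a(t)$ count the observed rewards of arm $a$ up to round $t$. Optimism bounds the regret by a sum of confidence widths, each a function of $N_{a_t}(t-1)$. Identity (1) turns such a sum over rounds into a sum over observations.

**Lemma 3.2.** *For every policy and every real function $f$ on the nonnegative integers,*

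$$\mathbb E\sum_{t=1}^Tf(N_{a_t}(t-1))=\sum_{a\in[d]}\frac1{p_a}\,\mathbb E\sum_{n=0}^{N_a(T)-1}f(n).$$

Both statements are proved in App. B.

## 4 Contextual Bandit

### 4.1 Multi-threshold Models and Regret Bounds

Fix a unit vector $u$, angles $-\frac\pi2=\phi_0<\dots<\phi_{k+1}=\frac\pi2$, and levels $1\ge p_0\ge\dots\ge p_k>0$. The multi-threshold model is

$$p(a)=p_j\quad\text{on region } j=\{a\in\mathbb B_d:\ \sin\phi_j\le\langle a,u\rangle<\sin\phi_{j+1}\}.\tag{MT}$$

The one remaining point, $a=u$, is assigned to region $k$.

**Theorem 4.1.** *Under (MT), let $d_{\mathit{eff}}=d/p_k$. For all $T\ge1$, $\lambda>0$ and $\delta\in(0,1)$,*

$$\mathbb E[R(T,\pi_{\mathrm{UCB}})]\le2\bar\beta\sqrt{(1+\lambda^{-1})\,d_{\mathit{eff}}\,T\,\ell_T}+\delta T\Delta_{\max},\tag{2}$$

*where $\bar\beta=\sigma\sqrt{d\ell_T+2\log(1/\delta)}+\sqrt\lambda\,S$. In particular, the choice $\delta=d/T^2$ gives*

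$$\mathbb E[R(T,\pi_{\mathrm{UCB}})]\le\tilde{\mathcal O}\big(\sigma\sqrt{d\cdot d_{\mathit{eff}}}\,\sqrt T\big).$$

**Remark 1.** The explicit bound in [GAJ, App. C] has an extra factor $8\max(2\lambda^{-1}\log T,1)$ under the square root. This factor diverges in their regime $\lambda=o(\log T)$. Hence, for each fixed model and large $T$, (2) implies their bound whichever positive value of $d_{\mathit{eff}}$ is inserted there, including the bi-region value. For fixed $\lambda$, it saves a factor of order $\sqrt{\log T}$.

### 4.2 Generalized Cumulative Censored Potential

Define the observed design matrix, the squared widths and the cumulative censored potential by

$$\mathbb W^C_t=\lambda\mathbb I_d+\sum_{n\le t}x_na_na_n^\top,\qquad w_t=\|a_t\|^2_{(\mathbb W^C_{t-1})^{-1}},\qquad\mathbb V_1(T,\pi)=\sum_{t\le T}w_t.$$

The regret is controlled by $\mathbb V_1$, so Thm. 4.1 reduces to the following estimate.

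**Lemma 4.2.** *If $p\ge p_{\min}>0$, then every policy satisfies*

$$\mathbb E[\mathbb V_1(T,\pi)]\le(1+\lambda^{-1})\,\frac d{p_{\min}}\,\ell_T.$$

The reason is that round $t$ raises $\log\det\mathbb W^C_t$ by $p(a_t)\log(1+w_t)$ in conditional expectation, while the total increase never exceeds $d\ell_T$.

### 4.3 Effective Dimension in Linear Settings

We next show that $d/p_k$ is the effective dimension as defined in [GAJ]. For a measurable path $a:[0,T]\to\mathbb B_d$, put

$$\mathbb W(t)=\lambda\mathbb I_d+\int_0^tp(a(s))\,a(s)a(s)^\top\,\mathrm ds,\qquad G(T)=\int_0^T\frac1{p(a(t))}\,\frac{\mathrm d\log\det\mathbb W(t)}{\mathrm dt}\,\mathrm dt.$$

**Theorem 4.3.** *For every model (MT) and every $\lambda>0$,*

$$\sup_{a(\cdot)}G(T)=\frac d{p_k}\log T+\mathcal O(1).\tag{P}$$

The theorem in [GAJ, Sec. 4.3] states that this value is $d_{\mathit{eff}}\log T+o(\log T)$, with two possibilities. In Case 1, $d_{\mathit{eff}}=d/p_j$ for some $j$. In Case 2, for some $i<j$, it equals

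$$\frac1{p_j}\left[(d-1)\frac{1-l_{ij}}{p_i/p_j-l_{ij}}+\frac{u_{ij}-1}{u_{ij}-p_i/p_j}\right],\qquad l_{ij}=\frac{\sin^2\phi_i}{\sin^2\phi_j},\quad u_{ij}=\frac{\cos^2\phi_i}{\cos^2\phi_j},\tag{D}$$

and is smaller than $d/p_j$. A negative angle in (D) is read as $0$, in agreement with their single-threshold corollary.

Thm. 4.3 proves this statement with a bounded error term. It also shows that Case 1 with $j=k$ always applies, so Case 2 never does.

**Remark 2.** The proof of Thm. 4.1 works for any measurable $p\ge p_{\min}>0$, with $d_{\mathit{eff}}=d/p_{\min}$. So does the proof of Thm. 4.3, provided $p=p_{\min}$ on a set spanning $\mathbb R^d$. In particular, the levels $p_j$ need not be monotone, as conjectured in [GAJ, Sec. 4.1].

The value $d/p_k$ is also forced by the regret of an arbitrary algorithm.

**Proposition 4.4.** *Assume (MT) with $d\ge2$, and choose $\rho\in(0,1]$ with $\sqrt{1-\rho^2}\ge\sin\phi_k$. Let the noise be $\mathcal N(0,\sigma^2)$ and let $T\ge\sigma^2d^2/(4p_k\rho^2)$. There is a fixed action set on which every policy $\pi$ satisfies, for some $\theta^\star\in\mathbb B_d$,*

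$$\mathbb E[R(T,\pi)]\ge\frac\sigma8\sqrt{d\cdot\frac d{p_k}\cdot T}.$$

**Example 4.5.** Take $d\ge3$, $k=1$, $p_0=1$, $p_1=1/d$, and $\phi_1>0$ with $\cos^2\phi_1=1/(2d)$. The single-threshold corollary of [GAJ, App. D] places this model in Case 2, with value $3d-2$. Thm. 4.3 gives $d^2$.

Now apply Prop. 4.4 with $\sigma=1$, $\rho=\cos\phi_1$ and $T=d^4$. The minimax regret is at least $\sqrt d/14$ times $\sqrt{d(3d-2)T}$. Thus (D) cannot replace $d/p_k$ in a regret bound that hides only universal constants and powers of $\log(dT)$.

### 4.4 Temporal Dynamics of $\mathbb W(t)$

The path constructed in [GAJ, App. D] changes region when the index $\|a\|^2_{\mathbb W(t)^{-1}}/p(a)$ of another region catches up with that of the current one. This local rule need not maximize $G$, as Example 4.5 shows. Its growth rate can nevertheless be found without tracking the switches.

To allow several actions at once, let $(\mu_t)$ be a measurable family of probability measures on $\mathbb B_d$. Starting from $\mathbb W(0)=\lambda\mathbb I_d$ and $G(0)=0$, set

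$$\dot{\mathbb W}=\int p(a)\,aa^\top\,\mathrm d\mu_t,\qquad\dot G=\int\|a\|^2_{\mathbb W^{-1}}\,\mathrm d\mu_t.$$

Point masses recover the paths of Sec. 4.3. We call $(\mu_t)$ an *index path* if, for almost every $t$, the measure $\mu_t$ is carried by maximizers of the index.

Let $Q$ be the matrix of largest determinant in

$$\mathcal Q=\{M\succeq0:\ a^\top Ma\le p(a)\text{ for all }a\in\mathbb B_d\}.$$

This set is compact, convex and contains $p_k\mathbb I_d$. Since $\log\det$ is strictly concave, $Q$ is unique and positive definite. It defines the smallest ellipsoid containing the points $\pm a/\sqrt{p(a)}$, their Löwner ellipsoid.

**Proposition 4.6.** *Assume (MT) with $d\ge2$. Along every index path,*

$$G(T)=\operatorname{Tr}(Q^{-1})\log T+o(\log T).$$

*Moreover, $\operatorname{Tr}(Q^{-1})$ equals either $d/p_j$ for some $j$, or the expression (D) for some $i<j$. In the second case it lies strictly between $d/p_i$ and $d/p_j$.*

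Both formulas of [GAJ] are therefore recovered as growth rates of index paths.

## 5 Concluding Remarks

The regret bounds under censorship follow from the uncensored analysis and identity (1). The two effective dimensions differ for a geometric reason. A heavily censored arm accounts for one direction, whereas a heavily censored cap, however small, spans all $d$ directions. A thin cap may need a long horizon to have this effect, as the condition on $T$ in Prop. 4.4 suggests. We have not determined the minimax regret at shorter horizons.

## A Preliminaries

### A.1 UCB algorithms

**MAB.** Let $\hat\theta_t(a)$ be the sum of the observed rewards of arm $a$ up to round $t$, divided by $N_a(t)+\lambda$. The algorithm maximizes $\hat\theta_{t-1}(a)+b(N_a(t-1))$ over $\mathcal A_t$, where

$$b(n)=\sqrt{\frac{6\sigma^2\log T}{n+\lambda}}+\frac{\lambda S}{n+\lambda}.$$

**LCB.** The algorithm maximizes $\langle a,\hat\theta_{t-1}\rangle+\beta_{t-1}\|a\|_{(\mathbb W^C_{t-1})^{-1}}$ over $\mathcal A_t$, where

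$$\hat\theta_t=(\mathbb W^C_t)^{-1}\sum_{n\le t}x_n\big(r(a_n)+\epsilon_n\big)a_n,\qquad\beta_t=\sigma\sqrt{\log\det(\mathbb W^C_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,S.$$

### A.2 Two standard facts

**Confidence ellipsoid** [APS, Thm. 2]. Let $(\mathcal G_t)$ be a filtration. Suppose $X_t\in\mathbb R^d$ is $\mathcal G_{t-1}$-measurable, and $\epsilon_t$ is $\mathcal G_t$-measurable and $\sigma$-sub-Gaussian given $\mathcal G_{t-1}$. Let $\|\theta^\star\|_2\le S$, and put

$$V_t=\lambda\mathbb I_d+\sum_{n\le t}X_nX_n^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{n\le t}\big(\langle X_n,\theta^\star\rangle+\epsilon_n\big)X_n.$$

Then, with probability at least $1-\delta$, for all $t\ge0$,

$$\|\hat\theta_t-\theta^\star\|_{V_t}\le\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,S.\tag{3}$$

**Determinant bound.** For $M\succ0$, the AM–GM inequality for its eigenvalues gives

$$\operatorname{Tr}M\le d\lambda+T\quad\Longrightarrow\quad\log\det(M/\lambda)\le d\ell_T.\tag{4}$$

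This applies to $\mathbb W^C_t$ and $\mathbb W(t)$ for all $t\le T$.

## B Proof of Sec. 3 - Multi-Armed Bandits

### B.1 Proof of Lemma 3.2

By (1), multiplying the $t$-th term by $x_t/p_{a_t}$ does not change its expectation. Along the rounds with $a_t=a$ and $x_t=1$, the count $N_a(t-1)$ takes each of the values $0,\dots,N_a(T)-1$ once. ∎

### B.2 Proof of Thm. 3.1

Lemma 3.2 with $f=1$ gives $\sum_a\mathbb E[N_a(T)]/p_a=T$. By Jensen and Cauchy–Schwarz, it follows that $\sum_a\mathbb E[\sqrt{N_a(T)}]/p_a\le\sqrt{d_{\mathit{eff}}T}$. For $N\le T$, we have

$$\sum_{n<N}\frac1{\sqrt{n+\lambda}}\le\frac1{\sqrt\lambda}+2\sqrt N,\qquad\sum_{n<N}\frac1{n+\lambda}\le\frac1\lambda+\log\Big(1+\frac T\lambda\Big).$$

Without changing the law of the observations, give each arm its own i.i.d. noise sequence, read one entry per observation. The sum of the first $n$ entries exceeds $\sqrt{6\sigma^2n\log T}$ in absolute value with probability at most $2T^{-3}$.

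Outside an event of probability at most $2d/T^2$, we therefore have $|\hat\theta_t(a)-\theta^\star_a|\le b(N_a(t))$ for all $a$ and all $t\le T$. The choice of $a_t$ then gives $\Delta_t(a_t)\le2b(N_{a_t}(t-1))$. Lemma 3.2 with $f=2b$ yields

$$\mathbb E[R]\le2\sigma\sqrt{6\log T}\Big(2\sqrt{d_{\mathit{eff}}T}+\frac{d_{\mathit{eff}}}{\sqrt\lambda}\Big)+2Sd_{\mathit{eff}}\Big(1+\lambda\log\big(1+\tfrac T\lambda\big)\Big)+\frac{2d\Delta_{\max}}T.\qquad∎$$

## C Proof of Sec. 4 - Contextual Bandits

### C.1 Proof of Lemma 4.2

The matrix determinant lemma gives $\det\mathbb W^C_t=(1+w_t)^{x_t}\det\mathbb W^C_{t-1}$. Hence, by (4) and (1),

$$d\ell_T\ \ge\ \mathbb E\log\det(\mathbb W^C_T/\lambda)=\mathbb E\sum_{t\le T}x_t\log(1+w_t)=\mathbb E\sum_{t\le T}p(a_t)\log(1+w_t).$$

Since $w_t\le1/\lambda$, we have $\log(1+w_t)\ge w_t/(1+w_t)\ge w_t/(1+\lambda^{-1})$. Together with $p(a_t)\ge p_{\min}$, this proves the lemma. ∎

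### C.2 Proof of Thm. 4.1

Apply (3) with $X_t=x_ta_t$, and with $\mathcal G_{t-1}$ generated by $\mathcal F_t$ and $x_t$. With probability at least $1-\delta$, Cauchy–Schwarz gives

$$|\langle a,\hat\theta_{t-1}-\theta^\star\rangle|\le\beta_{t-1}\|a\|_{(\mathbb W^C_{t-1})^{-1}}\qquad\text{for all }a\text{ and }t.$$

By (4), $\beta_{t-1}\le\bar\beta$ for $t\le T$. On this event, the choice of $a_t$ therefore implies

$$\max_{a\in\mathcal A_t}r(a)\le\langle a_t,\hat\theta_{t-1}\rangle+\beta_{t-1}\sqrt{w_t}\le r(a_t)+2\bar\beta\sqrt{w_t}.$$

Summing gives $R\le2\bar\beta\sum_t\sqrt{w_t}\le2\bar\beta\sqrt{T\,\mathbb V_1}$. Off the event, $R\le T\Delta_{\max}$. By Jensen's inequality,

$$\mathbb E[R]\le2\bar\beta\sqrt{T\,\mathbb E[\mathbb V_1]}+\delta T\Delta_{\max}.$$

Lemma 4.2 with $p_{\min}=p_k$ gives (2). ∎

### C.3 Proof of Thm. 4.3

The function $\log\det\mathbb W(t)$ is Lipschitz and nondecreasing, and $p\ge p_k$. Together with (4), this gives

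$$G(T)\le\frac1{p_k}\log\det(\mathbb W(T)/\lambda)\le\frac d{p_k}\,\ell_T.$$

The first inequality is an equality for every path that stays in region $k$. Since $\phi_k<\pi/2$, that region has nonempty interior, so it contains a basis $b_1,\dots,b_d$ of $\mathbb R^d$. Play each $b_i$ for time $T/d$. With $B=\frac{p_k}{d\lambda}\sum_ib_ib_i^\top\succ0$, we obtain

$$G(T)=\frac1{p_k}\log\det(\mathbb I_d+TB)\ge\frac d{p_k}\log T+\frac{\log\det B}{p_k}.\qquad∎$$

## D Lower Bound and Temporal Dynamics for Multi-Threshold Models

### D.1 Proof of Prop. 4.4

Choose coordinates with $u=e_d$. Put $m=d-1$ and $\varepsilon=\sigma/(2\sqrt{p_kT})$. For $v,\xi\in\{\pm1\}^m$, define actions and parameters

$$a_v=\Big(\frac{\rho\,v}{\sqrt m},\ \sqrt{1-\rho^2}\Big),\qquad\theta_\xi=\Big(\frac{\varepsilon\sqrt m\,\xi}\rho,\ 0\Big).$$

Every $a_v$ lies in region $k$, and $\|\theta_\xi\|_2=\varepsilon m/\rho\le1$. Since $\langle a_v,\theta_\xi\rangle=\varepsilon\langle v,\xi\rangle$, a policy that plays $a_{v_t}$ in round $t$ has regret

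$$R=2\varepsilon\sum_{t\le T}\sum_{i\le m}\mathbf 1\{v_{t,i}\ne\xi_i\}.$$

Let $\xi'$ differ from $\xi$ only in coordinate $i$. Every mean reward then changes by $2\varepsilon$ in absolute value, and each round is observed with probability $p_k$. By the chain rule, the Kullback–Leibler divergence between the two laws of the observed history is $p_kT(2\varepsilon)^2/(2\sigma^2)=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$, so

$$\mathbb P_\xi(v_{t,i}\ne\xi_i)+\mathbb P_{\xi'}(v_{t,i}\ne\xi'_i)\ge\tfrac12.$$

The average of the expected regret over $\xi$ is thus at least $2\varepsilon Tm/4=\frac{\sigma m}4\sqrt{T/p_k}$. Finally, $m\ge d/2$. ∎

### D.2 Proof of Prop. 4.6

For $M\succ0$, let $\gamma(M)=\sup_{a\in\mathbb B_d}a^\top Ma/p(a)$. This function is continuous and homogeneous of degree one. Since $M/\gamma(M)\in\mathcal Q$, maximality of $Q$ gives

$$\det M\le\gamma(M)^d\det Q,\qquad\gamma(Q)=1.\tag{5}$$

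For $a\ne0$, replace $a$ by whichever of $\pm a/\|a\|_2$ has nonnegative inner product with $u$. This does not increase $p$, and it multiplies $a^\top Ma$ by $\|a\|_2^{-2}$. Hence all maximizers are unit vectors, and the supremum may be restricted to unit vectors with $\langle a,u\rangle\ge0$.

**Growth rate.** Along an index path, put

$$\gamma_t=\gamma(\mathbb W(t)^{-1}),\qquad A=\tfrac1d\operatorname{Tr}(Q\mathbb W),\qquad D=\det(Q\mathbb W)^{1/d}.$$

We have $D\le A$ by AM–GM, and $\gamma_tD\ge1$ by (5). For almost every $t$, the equality $a^\top\mathbb W^{-1}a=\gamma_tp(a)$ holds $\mu_t$-almost surely. Therefore

$$d\cdot\dot D=D\gamma_t\int p(a)^2\,\mathrm d\mu_t\ \ge\ \int p(a)\,a^\top Qa\,\mathrm d\mu_t=d\cdot\dot A,$$

so $A-D$ stays bounded. Because the actions are unit vectors, $\operatorname{Tr}\dot{\mathbb W}=\int p\,\mathrm d\mu_t\in[p_k,1]$. It follows that $A\to\infty$ and $D/A\to1$.

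The matrices $Q^{1/2}\mathbb WQ^{1/2}/A$ are positive definite, have trace $d$, and have determinant tending to $1$. By compactness and the equality case of AM–GM, they converge to $\mathbb I_d$. Thus $\mathbb W/A\to Q^{-1}$, and $\gamma_t\operatorname{Tr}\mathbb W\to\gamma(Q)\operatorname{Tr}(Q^{-1})=\operatorname{Tr}(Q^{-1})$. Consequently,

$$\dot G=\gamma_t\operatorname{Tr}\dot{\mathbb W}=\big(\operatorname{Tr}(Q^{-1})+o(1)\big)\,\frac{\mathrm d}{\mathrm dt}\log\operatorname{Tr}\mathbb W.$$

Integrating and using $\log\operatorname{Tr}\mathbb W(T)=\log T+\mathcal O(1)$ proves the first claim.

**The two cases.** By uniqueness, $Q$ is invariant under the orthogonal maps fixing $u$. Hence $Q=y(\mathbb I_d-uu^\top)+z\,uu^\top$ for some $y,z>0$. The constraint at $a=u$ gives $z\le p_k$, and $\det Q\ge p_k^d$ then gives $y\ge p_k$. If $y=z$, then $\operatorname{Tr}(Q^{-1})=d/p_k$.

Suppose $y>z$. For the regions with $\phi_{j+1}>0$, put $s_j=\sin^2(\max(\phi_j,0))$ and $c_j=1-s_j$. The $s_j$ are strictly increasing. On unit vectors, $a^\top Qa=y-(y-z)\langle a,u\rangle^2$. In the range $y>z>0$, membership in $\mathcal Q$ is therefore equivalent to the linear constraints

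$$yc_j+zs_j\le p_j.$$

The pair $(y,z)$ locally maximizes $(d-1)\log y+\log z$ under these constraints. Hence there are multipliers $\eta_j\ge0$, supported on active constraints, with

$$\Big(\frac{d-1}y,\ \frac1z\Big)=\sum_j\eta_j\,(c_j,s_j).$$

By Carathéodory's theorem for cones in the plane, we may assume that at most two are nonzero. Adding the two coordinates, and separately taking the inner product with $(y,z)$, gives

$$\operatorname{Tr}(Q^{-1})=\sum_j\eta_j,\qquad d=\sum_j\eta_jp_j.$$

If only $\eta_j$ is nonzero, the trace is $d/p_j$. If $\eta_i,\eta_j>0$ with $i<j$, both constraints are active, so $p_i-p_j=(y-z)(s_j-s_i)>0$. The trace then lies strictly between $d/p_i$ and $d/p_j$. Solving the two active constraints gives

$$y=\frac{p_is_j-p_js_i}{s_j-s_i},\qquad z=\frac{p_jc_i-p_ic_j}{c_i-c_j}.$$

With $l_{ij}=s_i/s_j$ and $u_{ij}=c_i/c_j$, the trace $(d-1)/y+1/z$ is exactly (D). ∎
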